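# Optimal Pooling Exponents for Neural Population Coding of Multiple Stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of a cortical neuron to several simultaneous stimuli is often modeled as a power mean of its responses to the individual stimuli. With two stimuli, decoding improves as the exponent moves from averaging toward max-pooling. Here we ask which exponent is best for $N$ stimuli, and whether it helps to give different neurons different exponents. We find the exact polynomial rate of the worst-case decoding error for $n$ independent neurons with fixed von Mises tuning. Every fixed finite exponent gives the rate $n^{-1/(2N)}$, and max-pooling fails for $N\ge3$. The best common exponent is then finite and grows with $n$. It gives the rate $n^{-11/34}$ for three stimuli, $n^{-13/56}$ for four, and $n^{-1/5}$ for every $N\ge5$. We also find the best rate over all distributions of exponents, for every $N$. Heterogeneity restores the rate $n^{-1/2}$ for three stimuli and gives $n^{-5/16}$, $n^{-7/26}$ and $n^{-1/4}$ for four, five and six. These powers tend to $1/5$ superexponentially fast. The limit arises because flanking stimuli hide the stimuli between them from neurons of all exponents at once.

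## Introduction

Responses to multiple objects are close to an average of the single-object responses in some cortical areas (Zoccolan et al., 2005). In area MT, Britten and Heuer (1999) obtained better fits with a power-law summation rule, whose exponent varied widely among neurons. Orhan and Ma (2015) computed the Fisher information of this rule for two stimuli. They found that accuracy improves as the exponent increases toward max-pooling, and that the asymptotic variance diverges when the stimuli coincide. Keemink et al. (2018) showed that estimates of nearby stimuli have a bias that vanishes slowly with the noise, and that competitive coding reduces it.

For larger set sizes, sharp results are available for linear superposition. The minimax rate for locating $N$ equal point sources under a smooth blur is $n^{-1/(2N)}$, where $n$ is the effective sample size (Hundrieser et al., 2025). The slow rate comes from clusters whose first $N-1$ moments agree. Moment matching also limits the estimation of finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020) and the stability of smooth sum-pooling networks (Davidson and Dym, 2025).

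The results for two stimuli suggest max-pooling as a remedy. However, max-pooling cannot distinguish $\{s,s,t\}$ from $\{s,t,t\}$. For three or more stimuli, both ends of the Britten–Heuer family therefore perform badly. To our knowledge, what can be achieved between them has not been determined.

In this article, we prove upper and lower bounds with matching polynomial rates for every set size. Theorem 1 treats a common exponent growing as any power of $n$. Theorem 2 optimizes over all distributions of exponents. Both are stated in *Results* and proved in *Materials and Methods*.

## Materials and Methods

### Encoding model and worst-case error

| Symbol | Meaning |
|---|---|
| $n$, $N$ | Number of neurons, set size |
| $d(S,T)$ | Matching distance between stimulus sets |
| $\lambda=\gamma\nu$ | Rescaled pooling exponent |
| $\sigma=\lambda^{-1/2}$ | Width of a tuning curve raised to the power $\nu$ |
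| $\Lambda$ | Distribution of $\lambda$ across neurons |
| $R_n$ | Worst-case error of the best decoder |
| $\Delta_\lambda$, $\Delta_\Lambda$ | Distances between response profiles |
| $D(\mu,I)$ | Moment discrepancy on an arc $I$ |

**Table 1.** Main notation.

A stimulus set $S=\{s_1,\dots,s_N\}$ is a multiset of angles, with $N\ge2$ known. We compare sets by
$$d(S,T)=\min_{\text{permutations }\varpi}\ \max_i|s_i-t_{\varpi(i)}|,$$
where distances are taken on the circle. A neuron with preferred stimulus $\phi$ and exponent $\nu\in(0,\infty]$ has mean response
$$F_S(\phi)=\Big(\frac1N\sum_{s\in S}f(s;\phi)^\nu\Big)^{1/\nu},\qquad f(s;\phi)=\alpha e^{\gamma[\cos(s-\phi)-1]}.\tag{1}$$
The case $\nu=\infty$ is the maximum. For $N=2$, these are the mean responses analyzed by Orhan and Ma (2015). The parameters $\alpha,\gamma>0$ are fixed.

Each of the $n$ neurons independently draws $\phi$ uniformly and, independently of $\phi$, draws $\lambda=\gamma\nu$ from a distribution $\Lambda$. The decoder knows these values. Given the stimuli, responses are independent. They may be Poisson, Gaussian with variance equal to the mean, or Gaussian with fixed variance. We study
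$$R_n(\Lambda)=\inf_{\hat S}\sup_S\big(\mathbb E_S\,d(\hat S,S)^2\big)^{1/2},$$
and write $R_n(\lambda)$ when all neurons share one exponent.

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $N,\alpha,\gamma$ and the noise model unless stated otherwise. We take $n$ large. Define
$$K_z(\phi)=e^{\lambda\cos(z-\phi)},\qquad Z_S=\sum_{s\in S}K_s,\qquad L_S=\frac1\lambda\log\frac{Z_S}{N}.$$
Then $\log F_S=\log\alpha-\gamma+\gamma L_S$. The profile $L_S$ is 1-Lipschitz in $S$. It lies at most $(\log N)/\lambda$ below its value at $\lambda=\infty$, which is $\max_s\cos(s-\phi)$. Also,
$$|L_S-L_T|\ge\frac{|Z_S-Z_T|}{\lambda\max(Z_S,Z_T)}.\tag{2}$$
Let $\Delta_\lambda(S,T)=\|L_S-L_T\|_2$, with the norm taken over uniform $\phi$, and let $\Delta_\Lambda^2=\int\Delta_\lambda^2\,d\Lambda$.

### Reduction to distances between response profiles

**Lemma 1.** *(a) If $\Delta_\Lambda(S,T)\lesssim n^{-1/2}$, then $R_n(\Lambda)\gtrsim d(S,T)$.*

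*(b) With $\varepsilon_n=C\sqrt{(\log n)/n}$,*
$$R_n(\Lambda)\lesssim n^{-1/2}+\sup\{d(S,T):\Delta_\Lambda(S,T)\le\varepsilon_n\}.$$

*Proof.* All means lie in $[\alpha e^{-2\gamma},\alpha]$. On this interval, in each noise model, the Kullback–Leibler divergence and squared Hellinger distance are comparable to the squared difference of the log means. For one random neuron, both are therefore $\asymp\Delta_\Lambda^2$.

A test between two laws with divergence at most $\kappa$ errs under one of them with probability at least $e^{-\kappa}/4$ (Tsybakov, 2009, Theorem 2.2). This gives (a).

For (b), maximize the likelihood over the at most $n^{2N}$ multisets on a regular grid of $n^2$ angles. By Pinsker's inequality, replacing the true set by its nearest grid set $S_0$ changes the law of the data by $O(1/n)$ in total variation. Under $S_0$, Markov's inequality for the square root of the likelihood ratio shows that $T$ has at least the likelihood of $S_0$ with probability at most $\exp(-cn\Delta_\Lambda(S_0,T)^2)$. A union bound gives $\Delta_\Lambda(\hat S,S_0)\le\varepsilon_n$ with probability at least $1-1/n$. ∎

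Applying (a) to a rotation by $n^{-1/2}$ shows that $R_n(\Lambda)\gtrsim n^{-1/2}$ for every $\Lambda$.

### Comparing stimulus sets through local moments

A *gap* is an arc between consecutive points of $S\cup T$. A group of points is *balanced* if it contains equally many points of $S$ and $T$.

**Lemma 2.** *Let $\ell\ge1$ and $(2N\ell)^{2N}h_0\le\pi$. For some $h\in[h_0,(2N\ell)^{2N}h_0]$, the points of $S\cup T$ split into groups, each lying in an arc of length $h$, with distinct groups more than $\ell h$ apart.*

*Proof.* Put $h_j=(2N\ell)^jh_0$ for $0\le j\le2N$. The $2N+1$ intervals $(h_j/(2N),\ell h_j]$ are disjoint, so one contains no gap length. Take $h=h_j$ for that interval, and cut at all gaps longer than $\ell h$. ∎

Let $\mu$ be the counting measure of $S$ minus that of $T$. A subscript denotes restriction to an arc or a group. For such a measure supported in an arc $I$ of length $h\le1$, put
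$$D(\mu,I)=\sup\Big\{\Big|\int Q\,d\mu\Big|:\ Q\text{ a polynomial},\ \deg Q<2N,\ |Q|\le1\text{ on }I\Big\}.$$
When $I$ is rescaled to $[0,1]$, $D$ is comparable to the largest modulus of a moment of order below $2N$. If $D<1$, the points are balanced. For smooth $H$,
$$\Big|\int H\,d\mu\Big|\lesssim D(\mu,I)\max_{j<2N}h^j\sup_I|H^{(j)}|.\tag{3}$$
To see this, replace $H$ by its Newton interpolation polynomial at the at most $2N$ atoms, and bound the divided differences by derivatives. This use of interpolation follows Wu and Yang (2020).

The next lemma is a local form of Ostrowski's classical bound on the perturbation of polynomial roots. Similar products of distances occur in Hundrieser et al. (2025).

**Lemma 3.** *Let $S,T$ have equal size at most $N$, and let $\delta=d(S,T)>0$. There is $z_0\in S\cup T$ with the following property. If an arc $I$ of length $h\in[\delta,1]$ contains every point of $S\cup T$ within $\delta$ of $z_0$, then*
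$$D(\mu_I,I)\gtrsim\prod_{s\in S\cap I}\frac{\max(\delta,|s-z_0|)}{h}.\tag{4}$$
*In particular, two sets of size $m$ in an arc $I$ of length $h\le1$ satisfy*
$$d(S,T)\lesssim h\,D(\mu,I)^{1/m}.\tag{5}$$

*Proof.* Apply Lemma 2 with $\ell=4$ at a scale $h'\asymp\delta$, $h'\le\delta/2$. Some group is unbalanced, since otherwise $d(S,T)\le h'$. Choose $z_0$ in that group.

If $I$ is unbalanced, then $D\ge1$ and Equation 4 holds. Otherwise, identify $I$ with a real interval. Let $P,Q$ be the monic polynomials of common degree $m$ with roots $S\cap I$ and $T\cap I$. Newton's identities give $|P-Q|\lesssim h^mD$ on the complex disk $|z-z_0|\le h$.

The polynomials have different numbers of roots inside $|z-z_0|=2h'$. By Rouché's theorem, some $z$ on that circle satisfies
$$|P(z)-Q(z)|\ge|P(z)|\gtrsim\prod_{s\in S\cap I}\max(\delta,|s-z_0|).\qquad∎$$

### Moments that are visible in the responses

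**Visibility at the scale $\sigma$:** Let $\lambda\ge1$ be finite and $\sigma=\lambda^{-1/2}$. Call $H$ a *$\sigma$-bump* if it is supported in an arc of length $O(\sigma)$ and $|H^{(j)}|\lesssim\sigma^{-j}$ for $j\le2N$.

**Lemma 4.** *(a) Every $\sigma$-bump satisfies $|\int H\,d\mu|\lesssim\lambda^{5/4}\Delta_\lambda(S,T)$.*

*(b) Suppose the signed measure $\mu'$ of two sets of size $m\le N$ satisfies $|\int H\,d\mu'|\lesssim\xi$ for all $\sigma$-bumps, where $\xi\le c$. Then the distance between the sets is $\lesssim\sigma\xi^{1/m}$.*

*Proof.* (a) The Fourier coefficients of $Z_S-Z_T$ are $\mathrm I_j(\lambda)\hat\mu(j)$. Here $\hat\mu(j)=\int e^{-ijs}d\mu$, and $\mathrm I_j$ is the modified Bessel function. The local limit theorem for continuous-time simple random walk gives
$$\sqrt\lambda\,e^{-\lambda}\mathrm I_j(\lambda)-(2\pi)^{-1/2}e^{-j^2/(2\lambda)}\to0$$
uniformly in $j$ as $\lambda\to\infty$. Put $M=\lceil\sqrt\lambda\,\rceil$. With positivity and continuity, this yields $e^{-\lambda}\mathrm I_j(\lambda)\gtrsim\lambda^{-1/2}$ for $0\le j<2NM$ and all $\lambda\ge1$. Since $Z_S,Z_T\le Ne^\lambda$, Equation 2 and Parseval's identity give
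$$\sum_{0\le j<2NM}|\hat\mu(j)|^2\lesssim\lambda^3\Delta_\lambda^2.$$

We control the other frequencies along arithmetic progressions, a device related to decimation in super-resolution (Batenkov et al., 2021). For $0\le r<M$, the sequence $a_q=\hat\mu(r+qM)$, $q\in\mathbb Z$, is a linear combination of at most $2N$ sequences $z_l^q$ with $|z_l|=1$. Hence
$$|a_q|\lesssim(1+|q|)^{2N-1}\max_{0\le q'<2N}|a_{q'}|.$$
This follows by induction on the number of terms: $a_{q+1}-z_1a_q$ has one term fewer, and summing recovers $a_q$. Consequently,
$$\sum_{j\in\mathbb Z}(1+|j|/M)^{-4N}|\hat\mu(j)|^2\lesssim\lambda^3\Delta_\lambda^2.$$
By Cauchy–Schwarz,
$$\Big|\int H\,d\mu\Big|\lesssim\big(\|H\|_2+M^{-2N}\|H^{(2N)}\|_2\big)\lambda^{3/2}\Delta_\lambda\lesssim\lambda^{5/4}\Delta_\lambda.$$

(b) Cut at all gaps longer than $\sigma/(2N)$. Each group lies in an arc of length $\sigma$. Multiplying a test polynomial for that arc by a cutoff isolating the group gives a $\sigma$-bump. Every group thus has $D\lesssim\xi$. It is balanced when $c$ is small, and Equation 5 applies. ∎

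Together, the two parts give
$$d(S,T)\lesssim\sigma(\lambda^{5/4}\Delta_\lambda)^{1/N}\qquad\text{if }\lambda^{5/4}\Delta_\lambda\le c.\tag{6}$$
For fixed $\lambda<1$, the same proof works with $\sigma=M=1$ and constants depending on $\lambda$.

**Visibility next to a gap:** Neurons whose preferred stimuli lie in a long gap can resolve an adjacent group on a finer scale.

**Lemma 5.** *Let $\ell\ge C$, $\ell h\le g\le1$ and $1\le\lambda gh\le2$. Suppose all points of $S\cup T$ in $(-\ell h,g)$ lie in $I=[-h,0]$. Then*
$$D(\mu_I,I)\lesssim g^{-3/2}h^{-1}\Delta_\lambda(S,T)+e^{-c\ell}.$$
*The same holds after a rotation or reflection.*

*Proof.* Take $\phi\in[g/8,g/4]$. Points in $I$ have $K_s(\phi)\le K_0(\phi)$. Every other point is at distance at least $\phi+\ell h/2$ from $\phi$, so it has $K_s(\phi)\le e^{-c\ell}K_0(\phi)$. By Equation 2,
$$N\lambda|L_S-L_T|\ge\Big|\int\frac{K_s}{K_0}\,d\mu_I(s)\Big|-2Ne^{-c\ell}.$$

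Write $s=hx$ and $\zeta=\lambda h\sin\phi$. Since $\lambda h^2\le2/\ell$,
$$\frac{K_{hx}}{K_0}=\exp\big(\lambda[\sin\phi\sin hx-\cos\phi\,(1-\cos hx)]\big)=e^{x\zeta}+O(1/\ell).$$
The same error bound holds for the first $2N$ derivatives in $x\in[-1,0]$. By Equation 3, the error contributes $O(D/\ell)$ to the integral.

We may assume $D>0$. By Equation 3 again, the entire functions $\Psi(\zeta)=D^{-1}\int e^{x\zeta}d\mu_I$ are uniformly bounded on compact sets. They also satisfy $\max_{j<2N}|\Psi^{(j)}(0)|\gtrsim1$. They therefore form a normal family, no limit of which vanishes on an interval. It follows that their $L^2$ norms are uniformly bounded below on subintervals of $[0,1]$ of length at least a given constant.

As $\phi$ varies, $\zeta$ covers such an interval, with $d\phi/d\zeta\asymp g$. Thus
$$\lambda\Delta_\lambda\gtrsim g^{1/2}\big(cD-CD/\ell-Ce^{-c\ell}\big).$$
The lemma follows because $\lambda\asymp1/(gh)$. ∎

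### Stimulus changes that are hidden by flankers

For lower bounds, we move stimuli along the roots of $P-\tau$, where $P$ is a real polynomial, and possibly hold other stimuli fixed. Call the resulting set $S_\tau$. While the roots are real and simple,
$$\partial_\tau L_{S_\tau}(\phi)=\sum_{P(s)=\tau}\frac{G(s)}{P'(s)},\qquad G(z)=\frac{\sin(\phi-z)K_z(\phi)}{Z_{S_\tau}(\phi)}.\tag{7}$$
The roots inside any contour contribute $(2\pi i)^{-1}\oint G/(P-\tau)\,dz$.

The basic example is $P_{m,\delta}(z)=\prod_{l=1}^m(z-l\delta)$, with $0\le\tau\le c\delta^m$. By Rouché's theorem, there is exactly one root within $\delta/4$ of each $l\delta$. It is real by conjugation symmetry, and $|P'|\asymp\delta^{m-1}$ there. Each root thus moves by $\asymp\delta$.

Let $w\ge2(N+1)\delta$, and suppose the fixed stimuli lie outside $[-w,w]$. The initial and final sets then satisfy
$$d(S,T)\asymp\delta,\qquad|L_S-L_T|\lesssim\delta^mw^{1-m}\sup_{\tau,\,|z|=w}|G(z)|.\tag{8}$$

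The following estimate holds for every finite exponent.

**Lemma 6.** *Let $p=|\sin\phi|\ge10h$. Suppose $S$ has a point in each of $[h/2,2h]$ and $[-2h,-h/2]$. For complex $|z|\le h/10$,*
$$|K_z(\phi)|\le e^{-\lambda ph/4}Z_S(\phi).$$

*Proof.* We have $\cos(z-\phi)-\cos\phi=\sin\phi\sin z-\cos\phi\,(1-\cos z)$. For $|z|\le h/10$, its modulus is at most $0.11ph$. At the flanker $s$ with the sign of $\sin\phi$, its value is at least $0.99p|s|-s^2/2\ge0.44ph$. Now compare $K_z$ with $K_s\le Z_S$. ∎

### A common exponent: lower bounds

In each construction, we choose the scale so that $\Delta_\lambda\lesssim n^{-1/2}$ and apply Lemma 1a.

**One cluster:** Let $\lambda\le\sqrt n$. Use Equation 8 with $m=N$ and $w=\min(1,1/\lambda)$. For $|z|\le w$ we have $|K_z|\asymp K_0$, so $|G|\lesssim1$. Hence $\Delta_\lambda\lesssim w(\delta/w)^N$, and
$$R_n(\lambda)\gtrsim w\,(w\sqrt n)^{-1/N}.\tag{9}$$

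**A cluster between two flankers:** Let $N\ge3$ and $1\le\lambda\le n^{2/5}$. Fix two stimuli at $\pm\sigma$, and use Equation 8 with $m=N-2$ and $w=\sigma/10$. On the contour,
$$|G|\lesssim(p+\sigma)e^{-p/(4\sigma)}.$$
For $p\ge10\sigma$ this follows from Lemma 6. For $p<10\sigma$ it follows from $|K_z|\asymp K_0\asymp K_\sigma$. Integration over $\phi$ gives $\Delta_\lambda\lesssim\sigma^{5/2}(\delta/\sigma)^{N-2}$, so
$$R_n(\lambda)\gtrsim\sigma\,(\sigma^{5/2}\sqrt n)^{-1/(N-2)}.\tag{10}$$

**One hidden stimulus:** Let $g\le1$, $\lambda g^2\ge4$ and $r=1/(\lambda g)\le g/4$. Let $U$ be a set containing $0$ and $g$. We use the identity
$$\cos(r-\phi)-\cos(t-\phi)=2\sin\tfrac{r-t}2\,\sin\big(\phi-\tfrac{r+t}2\big).$$
For $p\le2g$, taking $t=0$ gives $K_r\le e^3K_0$. For $p>2g$, take $t=0$ if $\sin\phi<0$, and $t=g$ otherwise. In all cases $K_r/Z_U\lesssim e^{-cp/g}$. Therefore
$$\big\|\lambda^{-1}\log(Z_{U\cup\{r\}}/Z_U)\big\|_2\lesssim g^{1/2}/\lambda.$$

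Now let $\lambda\ge n^{2/5}$. In the following comparisons, $U$ is padded to size $N-1$ with copies of $0$.

For $N\ge3$, take $U=\{0,g\}$ and $g=\min(1,2\lambda^2/n)$. The sets $U\cup\{r\}$ and $U\cup\{g-r\}$ are at distance at least $g/2$.

For $N\ge5$, take $U=\{0,g,\pi,\pi+g\}$ and $g=2\sigma$. The sets $U\cup\{r\}$ and $U\cup\{\pi+r\}$ are at distance at least $\pi-g$.

By symmetry and the triangle inequality, both pairs have $\Delta_\lambda\lesssim n^{-1/2}$. Thus, for $\lambda\ge n^{2/5}$,
$$R_n(\lambda)\gtrsim\min(1,\lambda^2/n)\quad(N\ge3),\qquad R_n(\lambda)\gtrsim1\quad(N\ge5).\tag{11}$$
These bounds also hold at $\lambda=\infty$, where the responses ignore multiplicities.

### A common exponent: upper bounds

By Lemma 1b, it suffices to bound $d(S,T)$ when $\Delta_\lambda(S,T)\le\varepsilon_n$. For fixed $\lambda$, Equation 6 matches Equation 9 up to a logarithmic factor. Now let $\lambda=n^b$ with $b>0$.

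**The range $b<2/5$, or $b<1/2$ when $N=2$:** Apply Lemma 2 with $h_0=N/\lambda$ and $\ell=(\log n)^2$. Then $h=\lambda^{-1}n^{o(1)}$. Put $g=1/(\lambda h)$, so that $g=n^{-o(1)}$ and $\ell h\le g\le1/N$.

The longest gap has length at least $\pi/N$. Lemma 5 therefore applies to the group at each end of it, and gives
$$D\le\lambda n^{-1/2+o(1)}=o(1).$$
These groups are balanced. By Equation 5, their points can be matched within distance
$$\lambda^{-1}(\lambda/\sqrt n)^{1/N}n^{o(1)}.\tag{12}$$

If there are no other groups, we are done. Otherwise the two end groups are distinct, and each contains a point of $S$ and a point of $T$. Removing them leaves two sets of equal size at most $N-2$.

Since $h\le\sigma$, Equation 3 shows that the removed groups contribute at most $\lambda n^{-1/2+o(1)}$ to the integral of a $\sigma$-bump. By Lemma 4a, the remaining sets satisfy the hypothesis of Lemma 4b with $\xi=\lambda^{5/4}n^{-1/2+o(1)}=o(1)$. They can be matched within distance
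$$\sigma(\lambda^{5/4}/\sqrt n)^{1/(N-2)}n^{o(1)}.\tag{13}$$
Equations 12 and 13 match Equations 9 and 10.

**The optimum for $N\ge5$:** Take $\lambda=c(n/\log n)^{2/5}$ with $c$ small. Equation 6 gives
$$R_n(\lambda)\lesssim(\log n/n)^{1/5}.\tag{14}$$

**The range $b\ge2/5$ for $N=3,4$:** Suppose $\delta=d(S,T)\ge C\sigma$, with $C$ large. Apply Lemma 2 with $\ell=10$, $h\asymp\delta$ and $h\le\delta/100$.

In one group $T$ outnumbers $S$, and in another $S$ outnumbers $T$. If the minority had at least two points in both groups, we would have $N\ge5$. After exchanging names, some group therefore has at most one point of $S$ and more points of $T$. Put the origin at its point of $S$, or at a point of $T$ if there is none. For $3h\le|\phi|\le4h$, the other groups contribute at most $Ne^{-c\lambda h^2}K_0\le K_0/10$ to $Z_S$.

If the group has no point of $S$, then $Z_T\ge10Z_S$ for these $\phi$. Otherwise $Z_S\le1.1K_0$, and after a reflection $T$ has two points $t,t'$ with $|t'|\le t\le h$. For $\phi\in[3h,4h]$, put $v=\lambda\sin t\sin\phi$. Then $K_{t'}\ge K_{-t}$ and $\lambda(1-\cos t)\le v/4$, so
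$$Z_T/K_0\ge e^{3v/4}+e^{-5v/4}\ge8/5.$$
The last step is the arithmetic–geometric mean inequality with weights $5/8$ and $3/8$.

In both cases $\Delta_\lambda\gtrsim\delta^{1/2}/\lambda$. Every pair thus satisfies
$$d(S,T)\lesssim\sigma+(\lambda\Delta_\lambda)^2.\tag{15}$$
This matches Equation 11 for $2/5\le b<1/2$, because $\sigma\le\lambda^2/n$. In the remaining cases with $N\ge3$, the trivial bound $R_n\le\pi$ matches Equation 11.

**The range $b\ge1/2$ for $N=2$:** Write the stimuli as unit vectors $x\pm v$, and let $e=(\cos\phi,\sin\phi)$. At $\lambda=\infty$ we have $L_S=x\cdot e+|v\cdot e|$. The two terms are odd and even in $e$, so $\Delta_\infty$ controls both $|x-x'|$ and $\||v\cdot e|-|v'\cdot e|\|_2$. Furthermore,
$$|v-v'|\,|v+v'|\lesssim\|(v\cdot e)^2-(v'\cdot e)^2\|_2\le(|v|+|v'|)\Delta_\infty.$$
The larger of $|v\pm v'|$ is at least $(|v|+|v'|)/2$, so the smaller is $\lesssim\Delta_\infty$. Hence
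$$d(S,T)\lesssim\Delta_\infty\le\Delta_\lambda+(\log2)/\lambda.\tag{16}$$

### Heterogeneous exponents

**A linear program:** For $0\le j\le(N-1)/2$, put $m_j=N-2j$ and $q_j=\frac23(m_j-1)$. Define
$$A_0=1,\qquad A_j=1+q_jA_{j-1},\qquad A=\max_{0\le j\le(N-1)/2}A_j.\tag{17}$$
Given $k\le(N-1)/2$ and $0=y_{-1}\le y_0\le\dots\le y_k=a$, put $x_i=y_i-y_{i-1}$ and
$$E_i=\tfrac32y_{i-1}+y_i+\sum_{j=i+1}^km_jx_j\qquad(0\le i\le k).\tag{18}$$
Below, the numbers $n^{-y_i}$ will be the widths of nested clusters.

**Lemma 7.** *If $E_i\ge1/2$ for all $i$, then $a\ge A/(5A-3)$. Equality is attained by a sequence with all $x_i>0$ and all $E_i=1/2$.*

*Proof.* Put $u=(5a-1)/3$. Substituting $y_i=a-\sum_{j>i}x_j$ shows that $E_i\ge1/2$ is equivalent to
$$x_i\le u+\sum_{j=i+1}^k(q_j-1)x_j.\tag{19}$$
We prove by induction on $k$, for arbitrary $u$, that nonnegative solutions satisfy $\sum x_i\le u\max_{j\le k}A_j$. The case $k=0$ is immediate.

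For $k\ge1$, we have $0\le x_k\le u$. The other variables solve the system for $k-1$ with $u'=u+(q_k-1)x_k$. For $j<k$ we have $m_j\ge3$ and $q_j>1$, so $A_0,\dots,A_{k-1}$ is increasing. Thus $\sum x_i\le x_k+u'A_{k-1}$. This bound is affine in $x_k$, with endpoint values $uA_{k-1}$ and $uA_k$, which completes the induction. Now $a\le(5a-1)A/3$ gives the inequality.

For equality, take the least $k$ with $A_k=A$. Then $q_1,\dots,q_k>0$. Set $u=1/(5A-3)$ and $x_i=u\prod_{j=i+1}^kq_j$. We get $a=uA$ and $u=(5a-1)/3$, and Equation 19 is an equality by telescoping. ∎

**Upper bound:** Let $\log\lambda$ be uniform on $[0,2\log n]$. Take any sequence of pairs with $\Delta_\Lambda(S,T)\le\varepsilon_n$ and $\delta=d(S,T)\ge n^{-1/2}$. Pass to a subsequence on which $\delta=n^{-a+o(1)}$. By Lemma 1b, it suffices to prove $a\ge A/(5A-3)$.

Every interval $[\lambda_0,2\lambda_0]$ with $1\le\lambda_0\le n$ has $\Lambda$-measure $\asymp1/\log n$. It therefore contains an exponent with
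$$\Delta_\lambda(S,T)\le n^{-1/2+o(1)}.\tag{20}$$
Taking $\lambda_0=1$ and using Equation 6 gives $a\ge1/(2N)>0$.

Put the origin at the point $z_0$ of Lemma 3, and represent angles in $(-\pi,\pi]$. After labeling the points and passing to a further subsequence, each $s\in S\cup T$ stays on one side of the origin and has a *depth* $a_s\in[0,a]$, defined by
$$\max(\delta,|s|)=n^{-a_s+o(1)}.$$
We may also assume that the optimal matching of labels is fixed. Matched points are within $\delta$, so they have equal depth. If that depth is in $(0,a)$, they lie on the same side. In particular, since $z_0$ has depth $a$, so does some point of $S$.

Start with $y_{-1}=0$. Given $y_{i-1}<a$, find on each side the smallest depth in $(y_{i-1},a)$, using $a$ if there is none. Let $y_i$ be the larger of these two numbers. Stop when $y_k=a$. This construction has two properties.

(i) On at least one side, no point has depth in $(y_{i-1},y_i)$.

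(ii) For $i<k$, at least two points of $S$ have depth in $(y_{i-1},y_i]$.

By (ii), $2k+1\le N$, and at most $m_j$ points of $S$ have depth greater than $y_{j-1}$. Consequently,
$$\sum_{s\in S}(a_s-y_i)_+=\int_{y_i}^a\#\{s\in S:a_s>y\}\,dy\le\sum_{j>i}m_jx_j.\tag{21}$$

Fix $i$ and a sufficiently small $\eta>0$. Put
$$h=n^{-y_i+\eta},\qquad g=n^{-y_{i-1}-\eta},\qquad\ell=n^\eta,\qquad I=[-h/2,h/2].$$
For large $n$, the arc $I$ contains exactly the points of depth at least $y_i$. All other points are farther than $\ell h$ from $I$. On the side given by (i), they are farther than $g$. Also, $\ell h\le g$ and $1\le1/(gh)\le n$.

Apply Lemma 5 with an exponent from Equation 20, taking $\lambda_0=1/(gh)$. Together with Equation 4, this gives
$$n^{-\sum_{s\in S}(a_s-y_i)_+-O(\eta)}\lesssim D(\mu_I,I)\lesssim n^{\frac32y_{i-1}+y_i-\frac12+O(\eta)}+e^{-cn^\eta}.$$
Let $n\to\infty$ and then $\eta\to0$. Equation 21 yields $E_i\ge1/2$. Since $i$ was arbitrary, Lemma 7 gives $a\ge A/(5A-3)$.

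**Lower bound:** We construct one pair that is hard to distinguish at every exponent. Take the extremal sequence of Lemma 7 and put $h_i=n^{-y_i}$, so that $h_{-1}=1$. Define
$$P(z)=P_{m_k,h_k}(z)\prod_{i=0}^{k-1}(z^2-h_i^2),\qquad W_i=h_i^{m_i}\prod_{j=0}^{i-1}h_j^2.$$
The polynomial has degree $N$. Assign level $i$ to the roots $\pm h_i$ for $i<k$, and level $k$ to the other roots. Note that $W_j/W_{j-1}=(h_j/h_{j-1})^{m_j}<1$.

We have $|P|\asymp W_i$ on circles of radius $h_i/4$ around level-$i$ roots, and on $|z|=h_i/10$ for $i<k$. Let $0\le\tau\le cW_k$. By Rouché's theorem, $P-\tau$ has one real root in each of the disks around the roots of $P$. At a level-$i$ root, $|P'|\asymp W_i/h_i$. The level-$k$ roots move by $\asymp h_k$, so the initial and final sets satisfy $d(S,T)\gtrsim h_k$.

Fix $\phi$ and any finite $\lambda>0$, and put $p=|\sin\phi|$. Let $j$ be the least index in $\{0,\dots,k-1\}$ with $p\ge10h_j$, or let $j=k$ if there is none. Then $p\le10h_{i-1}$ for all $i\le j$.

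A root $s$ of level $i\le j$ has $|G(s)|\le p+|s|\lesssim h_{i-1}$. It contributes $O(h_{i-1}h_i/W_i)$ to Equation 7.

If $j<k$, enclose all roots of higher level in $|z|=h_j/10$. The two level-$j$ roots serve as flankers in Lemma 6, so $|G|\lesssim p+h_j\lesssim h_{j-1}$ on this circle. The enclosed roots together contribute $O(h_{j-1}h_j/W_j)$. Hence
$$|\partial_\tau L_{S_\tau}(\phi)|\lesssim\sum_{i=0}^k\frac{h_{i-1}h_i}{W_i}\,\mathbf 1\{|\sin\phi|\le10h_{i-1}\}.$$
Integrating in $\tau$ and taking the norm in $\phi$ gives
$$\Delta_\lambda(S,T)\lesssim\sum_{i=0}^kh_{i-1}^{3/2}h_i\frac{W_k}{W_i}=\sum_{i=0}^kn^{-E_i}\lesssim n^{-1/2}.\tag{22}$$
The constant is independent of $\lambda$, so the bound extends to $\lambda=\infty$. Lemma 1a now gives $R_n(\Lambda)\gtrsim h_k=n^{-A/(5A-3)}$ for every $\Lambda$.

The same bound holds for any deterministic list of neurons $(\phi_l,\lambda_l)$. If $S$ and $T$ are rotated together by a uniform angle, the average total divergence is $\lesssim\sum_l\Delta_{\lambda_l}^2\lesssim1$. Some rotation therefore has bounded divergence.

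## Results

### The best common exponent

We first consider populations in which all neurons use the same exponent in Equation 1.

**Theorem 1.** *Fix $N\ge2$ and $b\ge0$, and let $\gamma\nu=n^b$. Then $R_n=n^{-\rho_N(b)+o(1)}$. Here $\rho_2(b)=\min\{(1+2b)/4,\,1/2\}$, and for $N\ge3$,*
$$\rho_N(b)=\begin{cases}\min\Big\{\dfrac{1+2(N-1)b}{2N},\ \dfrac{2+(2N-9)b}{4(N-2)}\Big\},&b<2/5,\\[2mm]\max\{1-2b,\,0\},&b\ge2/5,\ N=3,4,\\[1mm]0,&b\ge2/5,\ N\ge5.\end{cases}\tag{23}$$
*Moreover,*
$$\inf_{0<\lambda\le\infty}R_n(\lambda)=\begin{cases}n^{-1/2+o(1)},&N=2,\\ n^{-11/34+o(1)},&N=3,\\ n^{-13/56+o(1)},&N=4,\\ n^{-1/5+o(1)},&N\ge5.\end{cases}$$
*These rates are attained at $\lambda=\infty$, $n^{4/17}$, $n^{1/7}$ and $c(n/\log n)^{2/5}$, respectively.*

*Proof.* Equations 9–11 and the bound $R_n\gtrsim n^{-1/2}$ give the lower bounds, uniformly in $\lambda$. Equations 6 and 12–16 give the upper bounds.

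For $N=3,4$, the first term of the minimum in Equation 23 increases with $b$ and the second decreases. They meet at $b=4/17$ and $b=1/7$, with values $11/34$ and $13/56$. Both values exceed $1/5$, the best power available for $\lambda\ge n^{2/5}$, and $1/(2N)$, the best available for $\lambda\le1$. For $N\ge5$, the second term increases to $1/5$ as $b\uparrow2/5$, and Equation 14 attains this value. ∎

The two terms in Equation 23 describe different confusions. The first comes from a single tight cluster, and a larger exponent helps to resolve it. At $b=0$ it gives the familiar power $1/(2N)$.

The second comes from $N-2$ stimuli between two flankers. Raising the exponent sharpens the resolution of these interior stimuli, but also reduces their influence on the responses. A displacement $\delta$ can produce a signal as small as
$$\lambda^{-5/4}(\sqrt\lambda\,\delta)^{N-2}=\lambda^{(2N-9)/4}\delta^{N-2}.$$
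The power of $\lambda$ changes sign between $N=4$ and $N=5$. From five stimuli on, it pays to raise the exponent until an entire stimulus is about to become invisible. The optimum is then close to complete failure: at $\lambda=n^{2/5}$, the worst-case error no longer tends to zero.

### The best distribution of exponents

We next allow the exponent to vary among neurons, as it does in the data of Britten and Heuer (1999).

**Theorem 2.** *Fix $N\ge2$. Let $A$ be the largest of the numbers*
$$A_0=1,\qquad A_j=1+\tfrac23(N-2j-1)A_{j-1}\qquad\big(1\le j\le(N-1)/2\big).$$
*Then*
$$\inf_\Lambda R_n(\Lambda)=n^{-\rho_N^\ast+o(1)},\qquad\rho_N^\ast=\frac{A}{5A-3}.$$
*For every $N$, this rate is attained by taking $\log\lambda$ uniform on $[0,2\log n]$. The lower bound $cn^{-\rho_N^\ast}$ also holds for every deterministic assignment of exponents and preferred stimuli.*

The two bounds are proved under *Heterogeneous exponents* in *Materials and Methods*. Table 2 compares the resulting rates.

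| Set size $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | Limit |
|---|---|---|---|---|---|---|---|---|
| Fixed finite exponent | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 | 1/14 | 1/16 | 0 |
| Max-pooling | 1/2 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| Best common exponent | 1/2 | 11/34 | 13/56 | 1/5 | 1/5 | 1/5 | 1/5 | 1/5 |
| Best distribution | 1/2 | 1/2 | 5/16 | 7/26 | 1/4 | 53/238 | 29/136 | 1/5 |

**Table 2.** The power $\rho$ in the worst-case error $n^{-\rho+o(1)}$. Larger is better.

Heterogeneity strictly improves the rate for every $N\ge3$. For three nearby stimuli, the reason is simple. Neurons with large exponents locate the two outer stimuli, and neurons with small exponents locate the mean. Together these determine the middle stimulus.

For four stimuli, the hard configuration has flankers near $\pm n^{-1/8}$ and an interior pair of width about $n^{-5/16}$. The pair can change its width while keeping its mean nearly fixed. Neurons with large exponents see this change only if their preferred stimuli lie in a small range. Neurons with small exponents see it only at second order. For larger sets, the hard configurations have several nested pairs of flankers.

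### The benefit of heterogeneity disappears for large sets

The number $A$ lies between the product of those $q_j$, $j\ge1$, that exceed one and $N$ times that product. By Stirling's formula, $\log A=(\frac12+o(1))N\log N$. Therefore
$$\rho_N^\ast-\frac15=\frac{3}{5(5A-3)}=N^{-N/2+o(N)}.$$
At $N=8$, the best heterogeneous population already improves the power only from $0.200$ to about $0.213$.

## Discussion

Orhan and Ma (2015) found that larger exponents improve the coding of two stimuli. In their linear mixing model, they also found that heterogeneity helps and that larger sets are more costly. Our results determine how these three effects interact under power-mean pooling. The worst-case rate improves monotonically with the exponent only for $N=2$. With a suitable common exponent, the rate stops deteriorating at $N=5$. Heterogeneity gives a substantial further gain for small sets and almost none for large ones.

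Equation 1 is a form of log-average-exp pooling, whose temperature has been studied empirically in artificial networks (Lowe et al., 2021). The closest stability results we know are those of Davidson and Dym (2025). They show that smooth sum-pooling has lower Hölder exponent at least $N$, whereas sums of rectified linear features have exponent $3/2$. They also use an interior pair between fixed extremes to defeat features based on the minimum and maximum. Our lower bound requires a nested construction, because it must defeat all pooling exponents together.

The limit $1/5$ belongs to power-mean pooling of fixed von Mises tuning curves. Other codes for unordered sets can do better. For example, sorting gives bi-Lipschitz embeddings of multisets (Balan et al., 2022).

Our analysis assumes independent noise, equally strong stimuli, a known set size and no additive baseline. It determines powers of $n$, and leaves open the exact subpolynomial factors and the dependence of constants on $N$. The decoder uses exhaustive search, and the optimal exponents grow with $n$, so the rates are limits on the code rather than estimates of cortical performance. Finally, the errors are worst-case errors. The configurations that produce them are explicit, which suggests a test of the pooling rule: measure how discrimination of closely spaced motion directions changes when further directions are added on both sides.

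## References

Balan R, Haghani N, Singh M (2022) Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546.

Batenkov D, Goldman G, Yomdin Y (2021) Super-resolution of near-colliding point sources. Inf Inference 10:515-572.

Britten KH, Heuer HW (1999) Spatial summation in the receptive fields of MT neurons. J Neurosci 19:5074-5084.

Davidson Y, Dym N (2025) On the Hölder stability of multiset and graph neural networks. ICLR. arXiv:2406.06984.

Heinrich P, Kahn J (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. Ann Stat 46:2844-2870.

Hundrieser S, Manole T, Litskevich D, Munk A (2025) Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

Keemink SW, Tailor DV, van Rossum MCW (2018) Unconscious biases in neural populations coding multiple stimuli. Neural Comput 30:3168-3188.

Lowe SC, Trappenberg T, Oore S (2021) LogAvgExp provides a principled and performant global pooling operator. arXiv:2111.01742.

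Orhan AE, Ma WJ (2015) Neural population coding of multiple stimuli. J Neurosci 35:3825-3841.

Tsybakov AB (2009) Introduction to nonparametric estimation. New York: Springer.

Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. Ann Stat 48:1981-2007.

Zoccolan D, Cox DD, DiCarlo JJ (2005) Multiple object response normalization in monkey inferotemporal cortex. J Neurosci 25:8150-8164.
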